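# When Gradient Information Hurts: An Exact Stability Criterion for Back-propagating through Two Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-propagation through a learned model is often decoupled: one model, or the environment itself, produces the trajectory, and another supplies the Jacobians. Existing bias bounds for this scheme either need non-expanding dynamics or grow exponentially with the horizon. We determine when the scheme is reliable for smooth dynamics with Gaussian noise. The answer depends on the discount $\gamma$ and on one number $\rho$, the growth rate of the Jacobian product averaged over paths with common endpoints. If $\gamma\rho<1$, the bias is linear in the model errors at every horizon. If $\gamma\rho>1$, generic errors, however small, cause an exponentially growing bias. This can happen with exact Jacobians, although differentiating the less accurate rollout model always keeps the bias small. We identify $\rho$ as the growth rate of a kinematic dynamo and locate both regimes. Invertible systems in dimension at most two never fail, however chaotic they are. In dimension three or more, failing systems are dense among invertible ones. Finally, we prove that fitting the back-propagated signal by the gradient of a scalar critic removes the instability in every dimension.

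## 1 Introduction

A differentiable model lets an agent compute its policy gradient by the chain rule (Heess et al., 2015; Clavera et al., 2020). Li et al. (2022) observed that accurate predictions do not imply accurate derivatives. They bounded the policy gradient bias by a prediction error plus a gradient error, and proposed to reduce the two errors with two separate models. The same separation occurs whenever learned Jacobians are evaluated along real trajectories (Abbeel et al., 2006; Amigo et al., 2025).

The principle behind this design is that two accurate models give an accurate policy gradient. Its proof multiplies Jacobian norms along a trajectory, and Li et al. remark that it is suited to a Lipschitz constant below one. Many control systems expand some directions. For them it has been unclear whether the principle fails or only its proof does. Large Jacobians do not settle the matter, because their products can cancel in expectation.

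In this paper, we first find the exact condition for the principle to hold. The true back-propagated signal is the gradient of a value function, so it has no curl. Disagreement between the two models creates a small curl, and the question is whether the dynamics amplifies it. The same question about a magnetic field in a moving fluid is the kinematic dynamo problem. We then use this connection to decide which control systems are safe, and to justify a method that is safe for all of them.

Our contributions are as follows.

1. We prove a stability criterion that is exact for each individual system, apart from one critical discount factor. In the unstable regime we find the growth rate of the bias and the longest usable horizon.
2. We prove polynomial bias bounds for classes of systems with arbitrarily strong expansion. We show that failure becomes dense at state dimension three for invertible systems, and at two actuators for feedback policies.
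3. We prove that a scalar critic trained on two-model targets is stable without any contraction assumption.

All results concern the mean of the gradient estimate. We do not bound the variance of a single rollout.

## 2 Preliminaries

**Reinforcement Learning:** States lie in $\mathbb R^d$ and evolve from a fixed $s_0$ by
$$s_{t+1}=f(s_t,\pi_\phi(s_t))+\sigma\xi_t,$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussians. The reward $r(s)$ is known, $0<\gamma<1$, and $J_H(\phi)=\mathbb E\sum_{t=0}^H\gamma^tr(s_t)$.

We differentiate along one parameter direction, so $\phi$ is a scalar. At the current parameter, put
$$F(s)=f(s,\pi_\phi(s)),\qquad \psi=\partial_\phi\pi_\phi,\qquad b=\partial_af\,\psi .$$
Here $F$ is the closed loop, and derivatives of $f$ are evaluated at $(s,\pi_\phi(s))$.

**Policy Gradient Calculated Using Two Models:** The prediction model $f^p$ and the gradient model $f^g$ belong to $C^1_b$, the space of bounded functions with bounded continuous derivatives. Put
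$$F^p(s)=f^p(s,\pi_\phi(s)),\qquad G(s)=\nabla_s\big[f^g(s,\pi_\phi(s))\big],\qquad b^g=\partial_af^g\,\psi .$$
Starting from $\tilde s_0=s_0$ and $\zeta_0=0$, the method computes
$$\tilde s_{t+1}=F^p(\tilde s_t)+\sigma\xi_t,\qquad \zeta_{t+1}=G(\tilde s_t)\zeta_t+b^g(\tilde s_t).$$
Its mean estimate and its bias are
$$\hat g_H=\sum_{t=1}^H\gamma^tc_t,\qquad c_t=\mathbb E[\nabla r(\tilde s_t)\cdot\zeta_t],\qquad \beta_H=|\hat g_H-\partial_\phi J_H|.$$

**Notations:** For functions, $\|\cdot\|$ is the supremum of the Euclidean or matrix operator norm. We write $T=1/(1-\gamma)$ and
$$\epsilon_f=\|F^p-F\|,\qquad \epsilon_s=\|G-\nabla F\|,\qquad \epsilon_a=\|b^g-b\|.$$
Let $Qh(y)=\mathbb E\,h(y+\sigma\xi)$. On bounded continuous functions $h$ and vector fields $u$, define
$$Ph=(Qh)\circ F,\qquad \mathcal Lu=\nabla F^\top(Qu)\circ F,\qquad Bu=b\cdot(Qu)\circ F.$$
The operators $\hat P,\hat{\mathcal L},\hat B$ use $F^p,G,b^g$ in place of $F,\nabla F,b$.

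The Markov property gives $c_t=\sum_{j<t}(\hat P^j\hat B\hat{\mathcal L}^{t-1-j}\nabla r)(s_0)$. Hence
$$\hat g_H=\sum_{j<H}\gamma^{j+1}(\hat P^j\hat B\hat u_{H-j})(s_0),\qquad \hat u_0=0,\quad \hat u_{n+1}=\nabla r+\gamma\hat{\mathcal L}\hat u_n. \tag{1}$$
The chain rule gives
$$\mathcal L\nabla h=\nabla Ph. \tag{2}$$
With exact models, $\hat u_n$ therefore equals $\nabla V_n$, where $V_n=\sum_{i<n}\gamma^iP^ir$.

## 3 Related Work

**Bias of back-propagated gradients:** Clavera et al. (2020) and Li et al. (2022) bound the bias through Lipschitz constants. Zhang et al. (2023) treat both model rollouts and real rollouts. Their bound is exponential in the rollout length unless those constants are at most one. These results give sufficient conditions only.

**Exploding gradients:** Parmas et al. (2018) and Suh et al. (2022) study the variance of pathwise gradients. Ni (2025) damps unstable sensitivities and compensates with a likelihood ratio. These works differentiate the same dynamics that generates the samples, so the bias studied here does not arise.

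**Learning value gradients:** Recursion (1) is the population form of dual heuristic programming (Werbos, 1992). Fairbank and Alonso (2012) show divergence of value-gradient learning with function approximation and greedy policies. Our instability needs neither. Scalar critics trained on gradient targets appear in Werbos (1992) and D'Oro and Jaśkowski (2020). Our contribution to that method is its guarantee.

**Dynamo theory:** The adjoint of $\mathcal L$ transports a vector field by a map and then diffuses it. This is the pulsed dynamo operator (Childress and Gilbert, 1995; Arnold and Khesin, 1998). We borrow two mechanisms from that subject: the planar anti-dynamo argument of Zeldovich (1957), and amplification by small helical motions (Parker, 1955). The role of dimension three in the spectra of stochastic flows is also known (Ovchinnikov and Enßlin, 2016). Conditional expectations of derivative flows go back to Elworthy and Yor (1993). We prove the versions needed for control systems, and show that model errors generically excite the growing mode.

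## 4 Model-Based Policy Optimization by Considering the Curl of the Value Gradient

We first state the criterion, then decide which systems satisfy it, and finally remove the need for it. The proofs are in Appendix A.

### 4.1 Exact Criterion for the Policy Gradient Bias

**Assumption 1.** *The functions $f$ and $\pi$ are smooth and bounded, with bounded derivatives of all orders. We have $\|f\|\le R$ and $\|\nabla F\|\le L$. The reward is in $C_b^1$. We normalize $\|r\|,\|\nabla r\|,\|b\|\le1$ and consider models with $\epsilon_a\le1$.*

This assumption holds throughout, and $L$ may be arbitrarily large. Write
$$E_0=\frac{T^2\epsilon_a}{\sigma}+\frac{2T^3\epsilon_f}{\sigma^2}.$$
Our baseline follows from the standard likelihood-ratio argument.

**Proposition 1.** *If $G=\nabla F^p$, then $\beta_H\le2E_0$ for every $H$, whatever the value of $\epsilon_s$.*

Thus a model that is differentiated consistently needs no accuracy in its state Jacobian. For two models, define
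$$\rho=\lim_{t\to\infty}\|\mathcal L^t\|^{1/t},\qquad M_H=\sum_{t<H}\gamma^t\|\mathcal L^t\|.$$
To interpret $\rho$, let $D_t=\nabla F(s_{t-1})\cdots\nabla F(s_0)$. Since $\mathcal L^tu(s_0)=\mathbb E[D_t^\top u(s_t)]$,
$$\|\mathcal L^t\|=\sup_{s_0,\,|w|=1}\mathbb E\,\big|\mathbb E[D_t\mid s_t]\,w\big|.$$
Paths with the same endpoints are averaged before the norm is taken. In particular, $\rho\le L$.

**Theorem 1.** *Let $\epsilon=\epsilon_s+L\epsilon_f/\sigma$. If $M_H\epsilon\le1/2$, then*
$$\beta_H\le E_0+4T(1+LT/\sigma)M_H\,\epsilon. \tag{3}$$
*If $\gamma\rho<1$, then $M_\infty<\infty$, so small errors give $\sup_H\beta_H=O(\epsilon_f+\epsilon_s+\epsilon_a)$.*

The converse holds for generic data. A reward or a direction $\psi$ is *generic* if it lies outside a certain proper closed subspace. A model, or a pair of models, is *generic* in a $C^1_b$ ball if it lies outside the zero set of a certain nonzero real-analytic function. Both notions give open dense sets.

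We say that *the actuators reach the growing mode* if some eigenvalue of $\mathcal L$ of modulus $\rho$ has no eigenfield $u$ with $\partial_af^\top(Qu)\circ F\equiv0$. For $\rho>0$, this is automatic when $\partial_af$ has rank $d$ everywhere.

**Theorem 2.** *Suppose $\gamma\rho>1$ and the reward is generic.*

*(a) Suppose $\psi\ne0$ on a dense set. For every $\eta>0$ there is a ball around $f$ in which a generic pair of models satisfies*
$$\Big|\limsup_{H\to\infty}\beta_H^{1/H}-\gamma\rho\Big|\le\eta. \tag{4}$$
*This also holds with exact rollouts $f^p=f$ and a generic $f^g$.*

*(b) Suppose the actuators reach the growing mode and $\psi$ is generic. Then (4) also holds with the exact gradient model $f^g=f$ and a generic $f^p$. Let $H^*(\delta)$ be the first horizon at which some pair of models within $C^1$ distance $\delta$ of $f$ has bias above one. As $\delta\to0$,*
$$H^*(\delta)=(1+o(1))\,\frac{\log(1/\delta)}{\log(\gamma\rho)}. \tag{5}$$

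*(c) In the setting of (b), suppose $\rho$ is an algebraically simple eigenvalue and all other eigenvalues have smaller modulus. With $f^g=f$, there are arbitrarily accurate prediction models for which $\hat g_H\to+\infty$, and others for which $\hat g_H\to-\infty$.*

**Remark:** In case (b), differentiating the prediction model has small bias at every horizon, by Proposition 1. Replacing its Jacobians by the true ones makes the bias grow exponentially. In case (c), the mean update can point downhill at every long horizon.

**Remark:** Every system under Assumption 1 is uniformly ergodic, by Doeblin's condition. It also has bounded mean sensitivity: $\|\mathbb ED_t\|\le LR/\sigma$ for $t\ge2$. Conditions of these two kinds, which appear in Li et al. (2022), therefore do not by themselves separate the two regimes.

### 4.2 Which Systems Are Safe for Two-Model-Based Learning

Let $\operatorname{area}(D)$ be the product of the two largest singular values of $D$, and zero if $d=1$. Put $\alpha_t=\sup_{s_0}\mathbb E\operatorname{area}(D_t)$.

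**Theorem 3.**

*(a) In every dimension, $\rho\le\max\{1,\limsup_t\alpha_t^{1/t}\}$ and*
$$M_\infty\le1+TL\Big(1+\frac R\sigma\Big)\Big(1+\frac{LR}{\sigma}\sum_{t\ge0}\gamma^t\alpha_t\Big). \tag{6}$$

*(b) Suppose $d=2$ and almost every point has at most $m\ge1$ preimages under $F$. Then $\rho\le m$, and (6) holds with $\alpha_t$ replaced by $(1+R^2/\sigma^2)m^t$.*

*(c) Suppose the action is a scalar in $[-1,1]$. Then every policy satisfies*
$$\rho\le\max\{1,\ \|\partial_sf\|(1+2\|\partial_af\|/\sigma)\}.$$

**Remark:** Expansion of lengths alone cannot cause failure; areas must expand. All one-dimensional systems and all injective planar systems are safe for every $\gamma<1$. For them, (3) is uniform in $H$ and polynomial in $T,L,R,1/\sigma$, regardless of their Lyapunov exponents. Injectivity holds whenever $F$ is the time-step map of a smooth differential equation.

The restrictions to two dimensions in (b) and to one actuator in (c) are both sharp.

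**Theorem 4.** *Fix any $\rho_0>1$ and $\delta>0$.*

*(a) Suppose that at some state $s_*$ the matrix $\partial_af$ has rank at least two and $\partial_af^\top(s_*-F(s_*))\neq0$. The policy can be changed by at most $\delta$, inside a ball of radius $\delta$, so that $\rho>\rho_0$. For the new policy, $\rho$ is an algebraically simple eigenvalue, all others have smaller modulus, and the actuators reach the growing mode.*

*(b) Suppose $d\ge3$ and $F$ is injective. There is a diffeomorphism $\Psi$, equal to the identity outside a ball of radius $\delta$, such that the injective closed loop $F\circ\Psi$ has $\rho>\rho_0$.*

*In both cases, $\rho>\rho_0$ persists under small $C^1$ changes of the closed loop.*

**Remark:** The condition in (a) asks for two independent actuators and for the action to affect the length of the step. Failing policies are then dense in the uniform norm, at every noise level. A trust region on action values cannot exclude them. The perturbations are steep, but Section 5 gives a failing system with moderate derivatives.

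### 4.3 Curl-Free Back-propagation: A Stable Implementation

A vector-valued critic that fits its targets exactly follows recursion (1), so it diverges in the regime of Theorem 2. We now keep the same gradient targets but require the critic to be a gradient field.

Let $\mu$ be the stationary law of the current closed loop, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. In this subsection $s_0\sim\mu$, and $\mu$ is held fixed when differentiating $J_H$.

---
**Algorithm 1** Curl-Free Back-propagation

1. Choose a weight $\kappa\ge0$ and a tolerance $\delta\ge0$. Set $v_0=0$.
2. For $n=0,\dots,H-1$, choose a scalar function $v_{n+1}\in C^1_b$ whose loss
$$\kappa\|v-r-\gamma\hat Pv_n\|_\mu^2+\|\nabla v-\nabla r-\gamma\hat{\mathcal L}\nabla v_n\|_\mu^2$$
is within $\delta^2$ of its infimum over $v\in C^1_b$.
3. Return $\sum_{j<H}\gamma^{j+1}\mathbb E_\mu[\hat B\nabla v_{H-j}]$.

---

Define
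$$\|h\|_\kappa^2=\kappa\|h\|_\mu^2+\|\nabla h\|_\mu^2,\qquad C_\kappa=\sup_h\frac{\operatorname{Var}_\mu h}{\|h\|_\kappa^2},\qquad M'=T\Big(1+\frac{L\sqrt{C_\kappa}}{\sigma}\Big).$$
We have $C_\kappa\le1/\kappa$. The constant $C_0$ is also finite, because a Gaussian convolution of a compactly supported law satisfies a Poincaré inequality (Bardet et al., 2018).

**Theorem 5.** *Let $\epsilon'=\epsilon_s+2(1+L)\epsilon_f/\sigma$, and suppose $4M'\epsilon'\le1$. For every $H$ and every value of $\rho$, the output of Algorithm 1 differs from $\partial_\phi J_H$ by at most*
$$E_0+12\,TM'^2\sqrt{1+\kappa}\;\epsilon'+6\,TM'\delta .$$

**Remark:** For $\kappa=1$ the bound is polynomial in $T,L,1/\sigma$ and contains neither $d$ nor $R$. The case $\kappa=0$ uses no value targets at all, so removing the curl is enough for stability.

## 5 Worked Examples

### 5.1 Strong Expansion without Failure

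Let $d=1$, $F(s)=\sin Ns$, $N\sigma\ge1$ and $s_0=0$. For every $y$,
$$\mathbb E|\cos N(y+\sigma\xi)|\ge\mathbb E\cos^2N(y+\sigma\xi)\ge(1-e^{-2})/2>0.4 .$$
Hence $\mathbb E|D_t|\ge(0.4N)^t$. Nevertheless $\rho\le1$, and (3) is uniform in the horizon.

### 5.2 Failure with a Linear Plant

Let $d=2$ and $f(s,a)=a$ for $|a|\le2$, extended to satisfy Assumption 1. In polar coordinates $(x,\theta)$, use the policy $\varrho(x)(\cos m\theta,\sin m\theta)$ with an integer $m\ge2$. Here $\varrho$ is smooth and nondecreasing, vanishes near zero, and equals one on $[1/2,\infty)$.

Consider fields $u=h(x)e_\theta$, where $e_\theta$ is the unit angular vector. By symmetry, $Qu=\tilde h(x)e_\theta$. The map $h\mapsto\tilde h$ preserves order, because $\int_0^{2\pi}\cos\theta\,e^{k\cos\theta}d\theta\ge0$ for $k\ge0$. Thus $\mathcal L$ acts by the order-preserving map
$$h\longmapsto m\,\varrho(x)\,\tilde h(\varrho(x))/x .$$
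Take $h=\chi(x)/x$, where $\chi$ is continuous, supported in $[1/2,\infty)$, and satisfies $0\le\chi\le\chi(1)=1$. Its image is at least $m\tilde h(1)h$, so $\rho\ge m\tilde h(1)$.

As $\sigma\to0$ we have $\tilde h(1)\to1$. Together with Theorem 3(b), this gives $\rho\to m$, so that bound is sharp. For $m=2$ and any $\gamma>1/2$, Theorem 2(a) and (b) apply once the noise is small.

## 6 Conclusions and Future Work

Two accurate models give an accurate mean policy gradient at all horizons when $\gamma\rho<1$, and generically fail to do so when $\gamma\rho>1$. The failure comes from disagreement between the models, amplified through the curl of the back-propagated signal. It disappears if the rollout model supplies its own state Jacobian, or if the signal is fitted by the gradient of a scalar critic.

Our analysis assumes full-rank Gaussian noise and a deterministic policy, and it leaves out the critical case $\gamma\rho=1$. Noise that enters only through the actions is an important remaining case. Another open question is the sample cost of attaining the tolerance $\delta$ in Algorithm 1.

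## A Proofs of the Theorems

Let $K$ be the closed ball of radius $R$ about the origin, and let $q$ be the density of $\sigma\xi$. Write
$$F^*v=\nabla F^\top v\circ F,\qquad \mathcal S=QF^*,\qquad \operatorname{curl}v=\nabla v-\nabla v^\top .$$
Thus $\mathcal L=F^*Q$. Differentiating $q$ gives
$$\|\nabla Qh\|\le\|h\|/\sigma,\qquad \|\nabla^2Qh\|\le\|h\|/\sigma^2. \tag{7}$$
The first bound also holds for vector fields. By the Arzelà–Ascoli theorem, $u\mapsto Qu|_K$ is compact. Hence $\mathcal L$ is compact, and the same argument applies to $\hat{\mathcal L}$.

We use the following standard facts about compact operators on complexified spaces (Kato, 1976, Chapters III and IV).

- The resolvent $(I-z\mathcal L)^{-1}$ is meromorphic, with poles at the reciprocals of the nonzero eigenvalues.
- The spectral radius, and the spectral projection associated with a contour that avoids the spectrum, vary continuously in operator norm.
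- The two products of a pair of operators have the same nonzero eigenvalues, with the same algebraic multiplicities.

We also need three lemmas, which are proved in A.6.

**Lemma 1.** *We have $\|(\hat B-B)\nabla V_n\|\le T\epsilon_a/\sigma+T\epsilon_f/\sigma^2$ and*
$$\beta_H\le E_0+T\max_{n\le H}\|\hat B(\hat u_n-\nabla V_n)\|.$$

**Lemma 2.** *Let $A_j=\sup_{\|u\|\le1}\|\operatorname{curl}Q\mathcal L^ju\|$. Then*
$$\|\mathcal L^{t+1}\|\le L\Big(1+\frac R\sigma\Big)\Big(1+\frac{LR}2\sum_{j<t}A_j\Big).$$

**Lemma 3.** *Let $\Phi:\mathbb R^d\times\mathbb R^2\to\mathbb R^d$ be smooth and bounded, with bounded derivatives and $\Phi(s,0)=F(s)$. Put $y=s_*-F(s_*)$ and $b_i=\partial_{w_i}\Phi(s_*,0)$. Suppose $\ell\in\mathbb R^d$ satisfies*
$$\Delta=(y\cdot b_1)(\ell\cdot b_2)-(y\cdot b_2)(\ell\cdot b_1)>0.$$
*Fix a nonzero smooth function $0\le\chi\le1$ supported in the unit ball. Put $a_\delta(s)=\delta^2\chi((s-s_*)/\delta)$ and*
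$$F_{\delta,N}(s)=\Phi\big(s,\ a_\delta(s)(\cos N\ell\cdot s,\ \sin N\ell\cdot s)\big).$$
*For every small $\delta$ and all large $N$, the operator $\mathcal S$ of $F_{\delta,N}$ on $C^2_b$ has a simple positive eigenvalue that strictly dominates all others in modulus. This eigenvalue tends to infinity with $N$. Its suitably normalized eigenfield tends to $\ell\,q(\cdot-s_*)$ as $N\to\infty$ and then $\delta\to0$.*

### A.1 Proof of Proposition 1 and Theorem 1

Suppose first that $G=\nabla F^p$. Applying (2) to the prediction model gives $\hat u_n=\nabla\hat V_n$, where $\hat V_n=\sum_{i<n}\gamma^i\hat P^ir$. By (7), $\|\hat P^i-P^i\|\le i\epsilon_f/\sigma$, so $\|\hat V_n-V_n\|\le T^2\epsilon_f/\sigma$. Since $\|b^g\|\le2$,
$$\|\hat B\nabla(\hat V_n-V_n)\|\le2T^2\epsilon_f/\sigma^2.$$
Lemma 1 now proves Proposition 1.

For general models, (7) gives $\|\hat{\mathcal L}-\mathcal L\|\le\epsilon$ and $\|\nabla V_n\|\le U:=1+LT/\sigma$. Subtracting the two recursions yields
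$$\hat u_n-\nabla V_n=\sum_{j<n}(\gamma\mathcal L)^{n-1-j}\,\gamma(\hat{\mathcal L}-\mathcal L)\hat u_j .$$
Thus $E=\max_{n\le H}\|\hat u_n-\nabla V_n\|$ satisfies $E\le M_H\epsilon(U+E)$, and so $E\le2M_H\epsilon U$. Lemma 1 and $\|\hat B\|\le2$ give (3). The last claim follows from the root test. $\square$

### A.2 Proof of Theorem 2

The idea is to study the generating function of the $c_t$. With exact models it has no pole in the unit disk. We show that generic errors create one.

**Step 1: a test for exponential growth.** Choose an eigenvalue $\lambda$ with $|\lambda|=\rho$. For (b) and (c), choose the one in the hypothesis. Put $z_0=1/\lambda$. For some $p\ge1$ and some operator $A\ne0$,
$$(I-z\mathcal L)^{-1}=(z-z_0)^{-p}\big(A+O(z-z_0)\big),\qquad A=z_0\mathcal LA=z_0A\mathcal L. \tag{8}$$
Fix $1<\vartheta<\gamma\rho$. Take a small circle $\Gamma$ around $z_0$, inside $\{|z|<\gamma/\vartheta\}$, whose closed disk contains no other pole.

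Define $O_zh=((I-zP)^{-1}h)(s_0)$, and define $\hat O_z$ in the same way from $\hat P$. For small $z$,
$$\sum_{t\ge1}c_tz^t=z\,\hat O_z\hat B(I-z\hat{\mathcal L})^{-1}\nabla r=:\mathcal G(z).$$
The right side is meromorphic in the unit disk. For models in a small ball around $f$ it has no pole on $\Gamma$, and we set
$$\Lambda(f^p,f^g)=\frac1{2\pi i}\oint_\Gamma(z-z_0)^{p-1}\mathcal G(z)\,dz.$$

The function $\Lambda$ is real-analytic. Indeed, $G$ and $b^g$ are linear in $f^g$, and operator inversion is analytic. The dependence on $f^p$ is through
$$Qh(F+e)=\mathbb E\big[h(F+\sigma\xi)\exp(e\cdot\xi/\sigma-|e|^2/2\sigma^2)\big].$$
In the Hermite expansion of the exponential, the term of degree $k$ in $e$ has operator norm at most $(\|e\|/\sigma)^k/\sqrt{k!}$.

If $f^p=f^g$, then (2) and (7) give $|c_t|\le2t/\sigma$. Therefore
$$\Lambda(f^p,f^p)=0. \tag{9}$$
In particular, the coefficients $c_t^0$ of the true system are $O(t)$.

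If $\Lambda\ne0$, then $\mathcal G$ has a pole inside $\Gamma$, so $\limsup_t|\gamma^tc_t|^{1/t}>\vartheta$. Also,
$$\gamma^t|c_t-c_t^0|\le\beta_t+\beta_{t-1}. \tag{10}$$
Hence $\limsup_H\beta_H^{1/H}>\vartheta$. Taking $\vartheta$ close to $\gamma\rho$ gives the lower bound in (4). The upper bound follows from (1) and continuity of the spectral radius. To prove (4), it remains to show that $\Lambda$ is not identically zero on the relevant sets of models.

**Step 2: the left eigenfield.** By (2), for $h\in C_b^1$,
$$(I-z\mathcal L)^{-1}\nabla h=\nabla(I-zP)^{-1}h .$$
The right side is holomorphic in the unit disk, so $A\nabla h=0$.

Choose a point and a coordinate for which the functional $\nu(u)=(Au)_i(s_1)$ is nonzero. By (8), $\nu(u)=z_0\nu(F^*Qu)$, which is a bounded functional of $Qu|_K$. The Riesz representation theorem then gives
$$\nu(u)=\int u(s)\cdot\mathbf n(s)\,ds,$$
where $\mathbf n$ is the convolution of $q$ with a finite complex vector measure on $K$. In particular, $\mathbf n$ is smooth and integrable. The field $\nabla F\,\mathbf n$ is not identically zero, since otherwise $\nu=z_0\nu\mathcal L$ would vanish.

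**Step 3: generic rewards.** Put $V=(I-z_0P)^{-1}r$ and $W=(\nabla QV)\circ F$. Call $r$ exceptional if the field
$$\nabla W\,\mathbf n=(\nabla^2QV)(F)\,\nabla F\,\mathbf n$$
vanishes identically. The exceptional rewards form a closed subspace.

This subspace is proper. Choose $s_2$ with $\nabla F(s_2)\mathbf n(s_2)\ne0$, and take $V(s)=\sum_i\cos(s_i-F_i(s_2))$. Then $\nabla^2QV(F(s_2))=-e^{-\sigma^2/2}I$. So the real or the imaginary part of $V-z_0PV$ is not exceptional.

Fix a reward that is not exceptional. For a smooth compactly supported field $e$, we have $\nu(\nabla(e\cdot W))=0$, and hence
$$\nu(\nabla e^\top W)=-\int e\cdot(\nabla W\,\mathbf n)\,ds.$$
Choose a real $e$ that makes this nonzero. Then $u_*=A(\nabla e^\top W)$ is nonzero and satisfies $u_*=z_0\mathcal Lu_*$. It follows that $X=(Qu_*)\circ F$ is not identically zero.

**Step 4: proof of (a).** The functional $O_{z_0}$ is evaluation at $s_0$ plus integration against a density. That density is the Gaussian convolution of a finite complex measure on $K$, so it is real-analytic. Its integral is $z_0/(1-z_0)\neq0$, so it is nonzero on a dense open set. Testing on a small ball that avoids $s_0$ gives the following fact.

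$(*)$ *For every continuous field $Y\not\equiv0$, some real smooth compactly supported $w$ has $O_{z_0}(w\cdot Y)\ne0$.*

Apply $(*)$ to $Y=|\psi|^2X$. Take $f^p=f$ and
$$f^g(s,a)=f(s,a)+x\,e(s)+\tau\,w(s)\,\big[\psi(s)\cdot\tanh(a-\pi_\phi(s))\big],$$
where $\tanh$ acts on each coordinate. Then $G=\nabla F+x\nabla e$ and $b^g=b+\tau|\psi|^2w$. Differentiating the resolvent at $x=0$ gives
$$\partial_x\mathcal G(z)=z^2\,O_z\hat B(I-z\mathcal L)^{-1}\Big[\nabla e^\top\big(\nabla Q(I-zP)^{-1}r\big)\circ F\Big].$$
The bracket is holomorphic in the unit disk. By (8),
$$\partial_x\Lambda\big|_{x=0}=z_0^2\,O_{z_0}\big((b+\tau|\psi|^2w)\cdot X\big). \tag{11}$$
The coefficient of $\tau$ is nonzero. Thus $\Lambda$ is not identically zero, even when $f^p=f$. This proves (a).

**Step 5: proof of (b).** By hypothesis, $\partial_af^\top X\not\equiv0$. The field $X$ does not depend on $\psi$. By $(*)$, the linear functional $\psi\mapsto O_{z_0}(\psi\cdot\partial_af^\top X)$ is nonzero. Take $\psi$ outside its kernel. Equation (11) with $\tau=0$, together with (9), gives at $x=0$
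$$\partial_x\Lambda(f+xe,f)=-\partial_x\Lambda(f,f+xe)\ne0. \tag{12}$$
This proves (4) for $f^g=f$.

For (5), Theorem 1 gives $\beta_H\le1$ as long as $M_H\delta$ is below a fixed constant. Since $M_H=(\gamma\rho)^{H(1+o(1))}$, the lower bound on $H^*$ follows.

For the upper bound, use the models $(f,f+xe)$. Each $c_t(x)$ is a polynomial of degree less than $t$. If $t<H^*(\delta)$, then (10) bounds $\gamma^t|c_t(x)-c_t(0)|$ by $2$ on $|x|\le\delta/\|e\|_{C^1}$. Bernstein's inequality at the midpoint of this interval gives
$$\gamma^t|c_t'(0)|\le2t\|e\|_{C^1}/\delta. \tag{13}$$

The series $\sum_tc_t'(0)z^t$ extends meromorphically to the unit disk and is holomorphic for $|z|<1/\rho$. By (12), it has a pole at $z_0$. Therefore
$$c_t'(0)=\rho^ty_t+O(\rho_1^t),\qquad \rho_1<\rho,$$
where $y_t$ is a nonzero finite sum of polynomials in $t$ times powers of numbers of modulus one.

The sequence $y_t$ satisfies a linear recurrence of some order $k$, with all characteristic roots of modulus one. The inverse powers of its companion matrix grow at most polynomially. Hence $\max_{t\le j<t+k}|y_j|\ge c\,t^{-k}$ for some $c>0$ and all $t\ge1$. With (13), this shows that $H^*$ is finite and that $(\gamma\rho)^{H^*}\le C(H^*)^{k+1}/\delta$. This proves (5).

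**Step 6: proof of (c).** Now $p=1$. For nearby models, $\hat{\mathcal L}$ has a simple real dominant eigenvalue $\hat\rho>1/\gamma$, and $\Lambda$ is the real residue of $\mathcal G$ at $1/\hat\rho$. Thus
$$c_t=-\Lambda\hat\rho^{\,t+1}+o(\hat\rho^{\,t}).$$
When $\Lambda\ne0$, the sum $\hat g_H$ therefore tends to infinity with the sign of $-\Lambda$. By (9) and (12), $\Lambda(f+xe,f)$ changes sign at $x=0$. $\square$

### A.3 Proof of Theorem 3

Let $\|u\|\le1$ and $v_j=Q\mathcal L^ju$. By (7), $\|\operatorname{curl}v_0\|\le2/\sigma$. The second derivatives of $F$ cancel in the curl, so
$$\operatorname{curl}v_{j+1}=Q\big[\nabla F^\top(\operatorname{curl}v_j)(F)\,\nabla F\big]. \tag{14}$$

**(a)** An antisymmetric matrix $\Omega$ satisfies $\|D^\top\Omega D\|\le\operatorname{area}(D)\|\Omega\|$. Iterating (14) gives $A_j\le2\alpha_j/\sigma$. Lemma 2 gives the bound on $\rho$. Multiplying its inequality by $\gamma^{t+1}$ and summing gives (6).

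**(b)** In the plane the curl is a scalar $\omega_j$, and (14) reads
$$\omega_{j+1}=Q[\det\nabla F\cdot\omega_j\circ F].$$
By the area formula,
$$\int_{\mathbb R^2}|\det\nabla F|\,|\omega_j\circ F|\le m\int_K|\omega_j|.$$
The operator $Q$ is a contraction on $L^1$. Induction therefore gives $\int_K|\omega_j|\le2\pi R^2m^j/\sigma$. Since $\|q\|=1/(2\pi\sigma^2)$, we obtain $\|\omega_j\|\le R^2m^j/\sigma^3$ for $j\ge1$. Hence $A_j\le(2/\sigma)(1+R^2/\sigma^2)m^j$ for all $j$, and Lemma 2 applies as in (a).

**(c)** For any bounded continuous $u$, let $v=Qu$ and
$$h(s)=\int_0^{\pi_\phi(s)}v(f(s,a))\cdot\partial_af(s,a)\,da.$$
Differentiate $h$, and integrate $\partial_a[\partial_sf^\top v(f)]$ over the same interval. Comparing the results gives $\mathcal Lu=\nabla h+u'$, where
$$u'=\partial_sf^\top v(f)\big|_{a=0}+\int_0^{\pi_\phi(s)}\partial_sf^\top(\operatorname{curl}v)(f)\,\partial_af\,da.$$
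Thus $\|h\|\le\|\partial_af\|\|u\|$ and $\|u'\|\le\vartheta\|u\|$, with $\vartheta=\|\partial_sf\|(1+2\|\partial_af\|/\sigma)$.

Repeat this decomposition on the remainder $t$ times, and then apply $\mathcal L$ once more. By (2) and (7), $\|\mathcal L^i\nabla h\|\le L\|h\|/\sigma$ for $i\ge1$. Hence
$$\|\mathcal L^{t+1}\|\le L\vartheta^t+\frac{L\|\partial_af\|}{\sigma}\sum_{j<t}\vartheta^j,$$
and so $\rho\le\max\{1,\vartheta\}$. $\square$

### A.4 Proof of Theorem 4

**(a)** Put $y=s_*-F(s_*)$. Choose action directions $e_1,e_2$ such that the vectors $b_i=\partial_af\,e_i$ are independent at $s_*$ and $y\cdot b_1>0$. Choose $\ell$ with $\ell\cdot b_1=0$ and $\ell\cdot b_2=1$. Apply Lemma 3 to
$$\Phi(s,w)=f(s,\pi_\phi(s)+w_1e_1+w_2e_2),$$
with a sufficiently small radius and then a large $N$. The resulting closed loop comes from a policy change of the required size. Since $\mathcal S$ and $\mathcal L$ have the same nonzero spectrum, the spectral claims follow.

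If $u$ is the dominant eigenfield of $\mathcal L$, then $Qu$ is the dominant eigenfield of $\mathcal S$. After normalization, the value of $e_2^\top\partial_af^\top(Qu)\circ F$ at $s_*$ for the new policy is close to $(\ell\cdot b_2)q(y)\ne0$. So the actuators reach the growing mode.

**(b)** The open set $\{|s|>R\}$ contains no fixed point of $F$. Its image is open by invariance of domain, so Sard's theorem shows that it contains a regular point of $F$. Thus there is a point $s_*$ with $\nabla F(s_*)$ invertible and $y=s_*-F(s_*)\ne0$. The construction works at any such point.

Take an orthonormal basis with $e_1=y/|y|$. Every matrix of positive determinant is the derivative at $s_*$ of a diffeomorphism that fixes $s_*$ and is supported in an arbitrarily small ball. To see this, write the matrix as a product of two exponentials by polar decomposition, and compose the flows of cut-off linear fields.

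After precomposing $F$ with such a diffeomorphism, we may assume that $\nabla F(s_*)$ maps $e_1$ to $e_1$ and $e_2$ to $e_3$. The image of $e_3$ is taken to be $\pm e_2$, with the sign chosen to preserve the sign of the determinant.

Apply Lemma 3 with $\ell=e_3$ and $\Phi(s,w)=F(s+w_1e_1+w_2e_2)$. Here $\Delta=|y|>0$. The resulting closed loop is $F$ composed with
$$s\mapsto s+a_\delta(s)\big(e_1\cos(Ne_3\cdot s)+e_2\sin(Ne_3\cdot s)\big).$$
This map preserves each hyperplane orthogonal to $e_3$. On each hyperplane it is the identity plus a map with Lipschitz constant $O(\delta)$, uniformly in $N$. It is therefore a diffeomorphism when $\delta$ is small.

Finally, (7) shows that $\mathcal L$ depends continuously on $F\in C_b^1$. So does $\rho$, which proves the last claim. $\square$

### A.5 Proof of Theorem 5

Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$|\nabla Qh|^2\le Q[(h-\mathbb E_\mu h)^2]/\sigma^2.$$
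The law $\mu$ is stationary, and $P$ does not increase its variances. Hence $\|\nabla P^th\|_\mu\le(L/\sigma)\sqrt{\operatorname{Var}_\mu h}$ for $t\ge1$. For all $t\ge0$, it follows that
$$\|P^th\|_\kappa\le(M'/T)\|h\|_\kappa. \tag{15}$$
In particular, $\|V_n\|_\kappa\le M'\sqrt{1+\kappa}$.

The hypothesis gives $\epsilon_s\le1$ and $2\epsilon_f/\sigma\le1/4$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio yields
$$|Qu(F^p)-Qu(F)|\le\big(e^{\epsilon_f^2/\sigma^2}-1\big)^{1/2}(P|u|^2)^{1/2}\le\frac{2\epsilon_f}{\sigma}(P|u|^2)^{1/2}.$$
By stationarity, $\hat P-P$ and $\hat{\mathcal L}-\mathcal L$ both have $L^2(\mu)$ norm at most $\epsilon'$. Similarly, $\hat B$ has norm at most $3$.

The candidate $r+\gamma Pv_n$ therefore has loss at most $\epsilon'^2\|v_n\|_\kappa^2$, by (2). Near-optimality of $v_{n+1}$ and the triangle inequality give
$$\|v_{n+1}-r-\gamma Pv_n\|_\kappa\le2\epsilon'\|v_n\|_\kappa+\delta .$$
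These residuals are scalar functions, so (15) controls their propagation. For $E=\max_{n\le H}\|v_n-V_n\|_\kappa$ we get
$$E\le M'\big(2\epsilon'(M'\sqrt{1+\kappa}+E)+\delta\big),$$
and hence $E\le4M'^2\sqrt{1+\kappa}\,\epsilon'+2M'\delta$.

By stationarity, $\partial_\phi J_H=\sum_{j<H}\gamma^{j+1}\mathbb E_\mu[B\nabla V_{H-j}]$. The first bound of Lemma 1 shows that the output differs from this by at most $3TE+E_0$. $\square$

### A.6 Proofs of the Lemmas

*Proof of Lemma 1.* Since $\|V_n\|\le T$, (7) gives the first bound and also $\|B\nabla V_n\|\le T/\sigma$. In (1), split each difference as
$$\hat P^j\hat B(\hat u_n-\nabla V_n)+\hat P^j(\hat B-B)\nabla V_n+(\hat P^j-P^j)B\nabla V_n .$$
Now use $\|\hat P\|=1$, $\|\hat P^j-P^j\|\le j\epsilon_f/\sigma$, $\sum_j\gamma^{j+1}\le T$ and $\sum_jj\gamma^{j+1}\le T^2$. $\square$

*Proof of Lemma 2.* Every smooth field $w$ splits as $w=\nabla h+\eta$, where
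$$h(s)=\int_0^1w(\tau s)\cdot s\,d\tau,\qquad \eta(s)=\int_0^1\tau(\operatorname{curl}w)(\tau s)\,s\,d\tau.$$
On $K$ we have $|h|\le R\|w\|$ and $|\eta|\le\frac R2\|\operatorname{curl}w\|$.

The operator $\mathcal S$ uses only values on $K$, and $\mathcal S\nabla h=\nabla Q(h\circ F)$. For every $i\ge1$, the field $\mathcal S^i\nabla h$ is therefore a gradient of norm at most $R\|w\|/\sigma$.

Let $\|u\|\le1$ and $w_0=Qu$. Recursively split $w_j=\nabla h_j+\eta_j$ and set $w_{j+1}=\mathcal S\eta_j$. Then
$$Q\mathcal L^tu=w_t+\sum_{j<t}\mathcal S^{t-j}\nabla h_j .$$
The sum has no curl, so $\|\operatorname{curl}w_t\|\le A_t$. Thus $\|w_0\|\le1$ and $\|w_{j+1}\|\le LRA_j/2$. The displayed identity gives $\|Q\mathcal L^tu\|\le(1+R/\sigma)\sum_{j\le t}\|w_j\|$. Applying $F^*$ completes the proof. $\square$

*Proof of Lemma 3.* We show that a rescaling of $\mathcal S$ is close to an operator of rank one. Put
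$$\Phi_\delta(s,\theta)=\Phi\big(s,a_\delta(s)(\cos\theta,\sin\theta)\big),\qquad \omega_v(s,\theta)=v(\Phi_\delta)\cdot\partial_\theta\Phi_\delta .$$
For fixed $\delta$, the chain rule gives
$$F_{\delta,N}^*v(s)=N\ell\,\omega_v(s,N\ell\cdot s)+O(\|v\|).$$

Let $\bar\omega_v(s)$ be the mean of $\omega_v$ over $\theta$. Let $\Omega(s,\theta)=\int_0^\theta(\omega_v-\bar\omega_v)$, which is periodic in $\theta$. Both $\Omega$ and $\nabla_s\Omega$ are $O(\|v\|_{C^1})$. At $\theta=N\ell\cdot s$,
$$\omega_v-\bar\omega_v=\frac{\ell\cdot\nabla[\Omega(s,N\ell\cdot s)]-\ell\cdot(\nabla_s\Omega)(s,N\ell\cdot s)}{N|\ell|^2}.$$
Convolve with $q$ and move the first derivative onto $q$. This shows that, in operator norm on $C_b^2$,
$$N^{-1}\mathcal S\longrightarrow\mathcal K_\delta,\qquad \mathcal K_\delta v=\ell\,Q\bar\omega_v .$$

By Green's theorem,
$$\bar\omega_v(s)=\frac1{2\pi}\int_{|w|\le a_\delta(s)}\partial_{w_2}\Phi^\top(\operatorname{curl}v)(\Phi)\,\partial_{w_1}\Phi\,dw.$$
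The integrand equals $b_2^\top(\operatorname{curl}v)(F(s_*))\,b_1+O(\delta\|v\|_{C^2})$. Put $k_\delta=\frac12\int a_\delta^2$. As $\delta\to0$, the operators $k_\delta^{-1}\mathcal K_\delta$ converge in norm to
$$\mathcal K_0v=\big[b_2^\top(\operatorname{curl}v)(F(s_*))\,b_1\big]\;\ell\,q(\cdot-s_*).$$

At $F(s_*)$, the curl of $\ell\,q(\cdot-s_*)$ equals $q(y)(\ell y^\top-y\ell^\top)/\sigma^2$. Thus $\mathcal K_0$ has the simple eigenvalue $q(y)\Delta/\sigma^2>0$, and the rest of its spectrum is $\{0\}$.

For small $\delta$ and then large $N$, the operator $(Nk_\delta)^{-1}\mathcal S$ has exactly one eigenvalue near this number, and the rest of its spectrum is near zero. That eigenvalue is simple, and it is real because the operator is real. Convergence of the spectral projections gives the claim about the eigenfield. Multiplying by $Nk_\delta$ completes the proof. $\square$
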